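\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cC}{\mathcal{C}}

\title{Component rates in flexible varying coefficient models:\\ a proof by differencing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Lee, Mammen and Park (2012) says that, in their flexible varying coefficient model, an $L_2$ rate for the regression function passes to its univariate components. We give a short proof: change one covariate, subtract, and apply Pythagoras' theorem in one variable. No orthogonal decomposition of the model and no comparison of Gram matrices is needed. The published statement has one exception, caused by a constant covariate whose coefficient function is confounded with a linear term. We prove the theorem for every component for which it is true, and give a necessary and sufficient condition for the remaining ones. The argument also applies to $L_q$ and uniform rates.
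\end{abstract}

\section{Introduction}

In the varying coefficient model of Hastie and Tibshirani (1993), the coefficients of a linear regression are unknown functions of further covariates. Lee, Mammen and Park (2012), henceforth LMP, allowed a covariate to be both a regressor and an argument of coefficient functions. Let $\bX=(X_1,\ldots,X_D)^\top$, let $m(\bx)=E(Y\mid\bX=\bx)$ for a response $Y$, and let $g$ be a link function. Fix $d\le D$ and sets $I_j\subset\{1,\ldots,D\}\setminus\{j\}$, $1\le j\le d$. Put
\[
\cC=I_1\cup\cdots\cup I_d,\qquad \cC_0=\cC\cap\{1,\ldots,d\}.
\]
For $k\in\cC$, the variable $X_k$ has a density $p_k$ with support $[0,1]$. The other covariates may be discrete, or even constant. In normalized form the model is
\begin{equation}\label{model}
g(m(\bx))=\sum_{j=1}^d\alpha_jx_j+\sum_{\substack{j<k\\ j,k\in\cC_0}}\alpha_{jk}x_jx_k+\sum_{j=1}^dx_j\sum_{k\in I_j}f_{jk}(x_k),
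\end{equation}
where, for given weight functions $w_k\ge0$ on $[0,1]$,
\begin{align}
\int f_{jk}(t)w_k(t)\,dt&=0\qquad\text{for all pairs }(j,k),\label{con0}\\
\int t f_{jk}(t)w_k(t)\,dt&=0\qquad\text{for pairs with }j,k\in\cC_0.\label{con1}
\end{align}
Throughout, a \emph{pair} is a $(j,k)$ with $1\le j\le d$ and $k\in I_j$.

Our subject is Theorem 1 of LMP. It asserts that any estimator of this form estimates each $f_{jk}$ at least as fast as it estimates $g\circ m$. We do not revisit their subsequent analysis of particular estimators.

The idea of our proof is as follows. Let $h$ be the error in $g\circ m$, and $u_{jk}$ the error in $f_{jk}$. If $\bx$ and $\bx'$ differ only in the $j$th coordinate, then, as a function of $x_k$,
\[
h(\bx)-h(\bx')=(x_j-x_j')\,u_{jk}(x_k)+U+Vx_k,
\]
and $V=0$ unless $j,k\in\cC_0$. The constraints say exactly that $u_{jk}$ is orthogonal to such a remainder. So the left-hand side controls $u_{jk}$, unless $X_j$ is constant. For constant $X_j$ it suffices to subtract the components that have already been bounded.

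The only earlier proof that we know is the one in LMP. It passes to a weighted product measure, splits $h$ into a parametric block and one block for each $k\in\cC$, and uses the mutual orthogonality of all the blocks. It then changes the measure again and separates the components within each block by comparing eigenvalues of Gram matrices. We keep the initial reduction to independent covariates and drop the other steps. The only orthogonality we use is that of (\ref{con0}) and (\ref{con1}) themselves.

This also closes a gap, because the parametric block need not be orthogonal to the others. Take the running example of LMP, in which $d=D=3$, $I_1=\{2,3\}$, $I_2=\{3\}$ and $I_3=\{2\}$. Let the covariates be independent, with $X_2,X_3$ uniform and $w_2=w_3=1$. Since $1\notin\cC_0$, the function $f_{12}(t)=t-1/2$ is admissible, but
\[
E\bigl[X_2\cdot X_1f_{12}(X_2)\bigr]=E(X_1)/12.
\]
For a Bernoulli$(1/2)$ variable $X_1$ this affects only the proof. For $X_1\equiv1$ it affects the statement too: then $\frac12X_1-X_2+X_1f_{12}(X_2)=0$, so $f_{12}$ is not identified. Section~\ref{sec2} describes all such failures.

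Bounds for components in terms of their sum go back to Stone (1985, 1994) for additive and functional ANOVA models, as does the comparison of the design with a product measure. Xue and Yang (2006) treated coefficient models in which the regressors and the arguments of the coefficient functions form disjoint groups. Recent bounds for dependent designs, based on Riesz bases, are in Ferrere, Bousquet, Gamboa and Loubes (2026) and Ferrere, Gamboa and Loubes (2026). The ANOVA results separate terms that depend on different sets of variables, whereas $x_jf_{jk}(x_k)$ and $x_kf_{kj}(x_j)$ depend on the same two. Replacing one coordinate by an independent copy is also a familiar device. It occurs in the Efron--Stein inequality [Efron and Stein (1981), Steele (1986)] and in sensitivity analysis [Jansen (1999), Owen (2013)]. Our observation is that one such difference matches the constraints of model (\ref{model}).

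\section{Equivalence in rates of convergence}\label{sec2}

Let $P_\bX$ be the law of $\bX$ and $Q=\prod_{l=1}^DP_{X_l}$ the product of its marginals. For $k\in\cC$, let $J_k=\{j:k\in I_j\}$, and note that $k\notin J_k$. In this notation the assumption of LMP reads as follows.

\begin{itemize}
\item[(A0)]
(i) $M^{-1}P_\bX\le Q\le MP_\bX$ for some $M<\infty$, and each marginal is absolutely continuous or finitely supported.

(ii) $\underline w\,p_k\le w_k\le\overline w\,p_k$ for $k\in\cC$, with constants $0<\underline w\le\overline w<\infty$.

(iii) For $k\in\cC$, the matrices $\bigl(E[X_jX_l\mid X_k=t]\bigr)_{j,l\in J_k}$ exist and are positive definite, uniformly in $t\in[0,1]$.
\end{itemize}

We use (iii) only through the following consequence.

\begin{itemize}
\item[(N)] For each $k\in\cC$, the variables $X_l$, $l\in J_k$, are square integrable. At most one of them is constant, and none is identically zero.
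\end{itemize}

Indeed, (i) gives $EX_l^2\le M\,E[X_l^2\mid X_k]<\infty$ almost surely. A zero variable, or two constant ones, would make the matrices in (iii) singular.

When $X_j$ is almost surely constant, we write $c_j$ for its value. Call a pair $(j,k)$ \emph{exceptional} if $X_j$ is constant and $k\in\cC_0$. There are no exceptional pairs if all covariates are nonconstant. There are also none if $\cC_0=\varnothing$, as in the generalized additive model.

\begin{theorem}\label{main}
Assume \textup{(A0)}. Let $m$ and its estimator $\hat m$ both satisfy \textup{(\ref{model})--(\ref{con1})}, the latter with coefficients $\hat\alpha_j,\hat\alpha_{jk}$ and components $\hat f_{jk}$. If, for a null sequence $\kappa_n$,
\begin{equation}\label{hyp}
\int[g(\hat m(\bx))-g(m(\bx))]^2\,P_\bX(d\bx)=O_p(\kappa_n^2),
\end{equation}
then
\begin{equation}\label{rate}
\int[\hat f_{jk}(t)-f_{jk}(t)]^2\,p_k(t)\,dt=O_p(\kappa_n^2)
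\end{equation}
for every pair that is not exceptional. The same holds for an exceptional pair if the equation in \textup{(\ref{con1})} is imposed on its $f_{jk}$ and $\hat f_{jk}$ as well.
\end{theorem}

LMP state (\ref{rate}) for all pairs, with no added constraint. That statement is false for \emph{every} exceptional pair, whatever the design. To see this, put
\[
e_k(t)=t-\mu_k,\qquad \mu_k=\int tw_k(t)\,dt\Big/\int w_k(t)\,dt,
\]
and alter the true parameters only by setting
\begin{equation}\label{shift}
\hat f_{jk}=f_{jk}+se_k,\qquad \hat\alpha_k=\alpha_k-sc_j,\qquad \hat\alpha_j=\alpha_j+s\mu_k
\end{equation}
for a fixed $s\ne0$. A constant variable has no density, so $j\notin\cC_0$ and the constraints still hold. The right-hand side of (\ref{model}) changes by $s(x_j-c_j)x_k$, which is zero $P_\bX$-almost everywhere. Thus the integral in (\ref{hyp}) vanishes, while the one in (\ref{rate}) is a positive constant.

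Theorem~\ref{main} therefore covers, under the original hypotheses, every pair for which the original assertion is valid. The added constraint at the other pairs does not shrink the model, since one can always arrange it by (\ref{shift}) with a suitable $s$. With this normalization we also obtain the two-sided inequality of Lemma 1 in LMP.

\begin{corollary}\label{cor1}
Assume \textup{(A0)}. Let $h$ have the form of the right-hand side of \textup{(\ref{model})}, with parametric part $\pi$ (the first two sums) and components $u_{jk}$. Suppose that the $u_{jk}$ satisfy \textup{(\ref{con0})} and \textup{(\ref{con1})}, the latter also at exceptional pairs. Then, for constants $0<C_1<C_2<\infty$ not depending on $h$,
\[
C_1\int h^2\,dP_\bX\le\int\pi^2\,dP_\bX+\sum_{(j,k)}\int u_{jk}^2\,p_k\,dt\le C_2\int h^2\,dP_\bX.
\]
\end{corollary}

If one keeps the original constraints, the confounding in (\ref{shift}) is the only obstruction.

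\begin{corollary}\label{cor2}
Assume \textup{(A0)} and \textup{(\ref{hyp})}, with $m$ and $\hat m$ satisfying \textup{(\ref{model})--(\ref{con1})}. For an exceptional pair $(j,k)$, the rate \textup{(\ref{rate})} holds if and only if $\hat\alpha_k-\alpha_k=O_p(\kappa_n)$.
\end{corollary}

In particular, (\ref{rate}) holds for all pairs if the redundant terms $\alpha_kx_k$ are left out of the model and the estimator. This includes the model without a parametric part that LMP use for kernel smoothing.

\section{Extension to other norms}

Since the proof does not expand the square of $h$, it is not tied to $L_2$. The case $q=\infty$ of the next theorem transfers uniform rates, in the sense of the essential supremum.

\begin{theorem}\label{lq}
Let $1\le q\le\infty$, and suppose that $X_j\in L_q$ whenever $I_j\ne\varnothing$. Then Theorem~\ref{main} remains true with \textup{(\ref{hyp})} and \textup{(\ref{rate})} replaced, respectively, by
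\[
\|g\circ\hat m-g\circ m\|_{L_q(P_\bX)}=O_p(\kappa_n)
\quad\text{and}\quad
\|\hat f_{jk}-f_{jk}\|_{L_q(P_{X_k})}=O_p(\kappa_n).
\]
\end{theorem}

\appendix
\section*{Appendix: Technical details}
\setcounter{section}{1}
\setcounter{equation}{0}

\subsection{Proof of Theorem \ref{main}}

Let $\xi=(\xi_1,\ldots,\xi_D)$ have law $Q$. Write $\|Z\|=(EZ^2)^{1/2}$ for a random variable $Z$, and $\|u_{jk}\|=\|u_{jk}(\xi_k)\|$. These norms may be infinite. Put $A=(\overline w/\underline w)^{1/2}$ and $\sigma_j^2=\operatorname{var}(X_j)$.

\begin{lemma}\label{lem}
Assume \textup{(A0)}. Let $h$ have the form of the right-hand side of \textup{(\ref{model})}, with coefficients $\beta_j,\beta_{jk}$ and with components $u_{jk}$ satisfying \textup{(\ref{con0})} and \textup{(\ref{con1})}. Then, for every pair,
\begin{equation}\label{boundA}
\sigma_j\|u_{jk}\|\le\sqrt2\,A\,\|h(\xi)\|\qquad\text{if }\sigma_j>0.
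\end{equation}
If $X_j\equiv c_j$, and either $k\notin\cC_0$ or $\int tu_{jk}w_k\,dt=0$, then
\begin{equation}\label{boundB}
|c_j|\,\|u_{jk}\|\le A\Bigl(\|h(\xi)\|+\sum_{l\in J_k\setminus\{j\}}\|X_l\|\,\|u_{lk}\|\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $(T,U,V)$ be independent of $\xi_k$, and suppose that $V=0$ or $\int tu_{jk}w_k\,dt=0$. For fixed values of $T,U,V$ we have
\[
T^2\int u_{jk}(t)^2w_k(t)\,dt\le\int[Tu_{jk}(t)+U+Vt]^2w_k(t)\,dt,
\]
because the cross term on the right integrates to zero. Comparing $w_k$ with $p_k$ and taking expectations gives
\begin{equation}\label{pyth}
\|T\|\,\|u_{jk}\|\le A\,\|Tu_{jk}(\xi_k)+U+V\xi_k\|.
\end{equation}

Now sort the terms of $h$ by their dependence on $x_k$:
\begin{equation}\label{sort}
h(\bx)=\sum_{l\in J_k}x_lu_{lk}(x_k)+a(\bx)+b(\bx)x_k,
\end{equation}
where $a$ and $b$ do not involve $x_k$. If $k\notin\cC_0$, then $b=0$. Otherwise, with $\beta_{kl}=\beta_{lk}$,
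\[
b(\bx)=\beta_k+\sum_{l\in\cC_0\setminus\{k\}}\beta_{kl}x_l+\sum_{l\in I_k}u_{kl}(x_l),
\]
which involves only coordinates with indices in $\cC$.

Let $\xi'$ be $\xi$ with its $j$th coordinate replaced by an independent copy. By (\ref{sort}),
\[
h(\xi)-h(\xi')=(\xi_j-\xi_j')u_{jk}(\xi_k)+[a(\xi)-a(\xi')]+[b(\xi)-b(\xi')]\xi_k.
\]
The last bracket is zero unless $j,k\in\cC_0$, and in that case (\ref{con1}) holds. So (\ref{pyth}) applies, and
\[
\sqrt2\,\sigma_j\|u_{jk}\|\le A\|h(\xi)-h(\xi')\|\le2A\|h(\xi)\|.
\]
This is (\ref{boundA}). For (\ref{boundB}), take $(T,U,V)=(c_j,a(\xi),b(\xi))$ in (\ref{pyth}). By (\ref{sort}), the variable on the right is $h(\xi)-\sum_{l\in J_k\setminus\{j\}}\xi_lu_{lk}(\xi_k)$. The triangle inequality and independence finish the proof.
\end{proof}

To obtain Theorem~\ref{main}, hold the data fixed and take $h=g\circ\hat m-g\circ m$, so that $u_{jk}=\hat f_{jk}-f_{jk}$. Use (\ref{boundA}) if $X_j$ is nonconstant, and (\ref{boundB}) otherwise. In the second case (N) shows that $c_j\ne0$, that the $\|X_l\|$ are finite, and that (\ref{boundA}) bounds every $\|u_{lk}\|$ in the sum. Since $Q\le MP_\bX$, in both cases
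\begin{equation}\label{final}
\|u_{jk}\|^2\le C\|h(\xi)\|^2\le CM\int h^2\,dP_\bX,
\end{equation}
with $C$ independent of $h$. Hence (\ref{hyp}) implies (\ref{rate}).\qed

\begin{remark}
Of (A0)(i), only $Q\le MP_\bX$ was used. The components need not be square integrable in advance. The cross term in the first display of the proof is integrable as soon as the constraints make sense, and all the other integrands are nonnegative.
\end{remark}

\subsection{Proof of Corollaries \ref{cor1} and \ref{cor2}}

Below, $C$ denotes constants that do not depend on $h$. For Corollary~\ref{cor1}, let $S=\sum_{(j,k)}\|u_{jk}\|$. The bound (\ref{final}) applies to every pair and gives $S\le C\|h(\bX)\|$. From $P_\bX\le MQ$ we get $\|X_ju_{jk}(X_k)\|\le M^{1/2}\|X_j\|\,\|u_{jk}\|$, and so $\|h(\bX)-\pi(\bX)\|\le CS$. Therefore
\[
\|h(\bX)\|\le\|\pi(\bX)\|+CS
\quad\text{and}\quad
\|\pi(\bX)\|+S\le C\|h(\bX)\|,
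\]
which proves Corollary~\ref{cor1}.

For Corollary~\ref{cor2}, take $h=g\circ\hat m-g\circ m$ with the data fixed. At each exceptional pair write $u_{jk}=v_{jk}+s_ke_k$, where $s_k=\int u_{jk}e_kw_k\,dt/\int e_k^2w_k\,dt$. By (N), each $k$ occurs in at most one such pair. The function $v_{jk}$ satisfies both constraint equations. As in (\ref{shift}), move the terms $s_kx_je_k(x_k)$ into the parametric part. This leaves $h$ unchanged almost everywhere, and the coefficient of $x_k$ in the new parametric part $\pi^*$ is $\beta_k+c_js_k$. Corollary~\ref{cor1} and $Q\le MP_\bX$ give
\[
\|v_{jk}\|+\|\pi^*(\xi)\|\le C\|h(\bX)\|.
\]

Fix the coordinates outside $\cC_0$. Then $\pi^*$ is a linear combination of $1$, $x_l$ and $x_lx_{l'}$, with $l,l'\in\cC_0$ and $l<l'$, and the coefficient of $x_k$ is still $\beta_k+c_js_k$. These finitely many monomials are linearly independent in $L_2(\prod_{l\in\cC_0}P_{X_l})$, because that measure has a density. Each coefficient is thus bounded by a constant times the norm of the combination. Squaring and integrating over the fixed coordinates, we get $|\beta_k+c_js_k|\le C\|\pi^*(\xi)\|$. Hence
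\[
\bigl\|u_{jk}+c_j^{-1}\beta_ke_k\bigr\|
=\bigl\|v_{jk}+c_j^{-1}(\beta_k+c_js_k)e_k\bigr\|
\le C\|h(\bX)\|=O_p(\kappa_n).
\]
Since $\|e_k\|>0$ and $\beta_k=\hat\alpha_k-\alpha_k$, Corollary~\ref{cor2} follows.\qed

\subsection{Proof of Theorem \ref{lq}}

Only (\ref{pyth}) needs a replacement. Let $\Pi$ be the $L_2(w_k)$ projection onto the affine functions if $\int tu_{jk}w_k\,dt=0$, and onto the constants otherwise. It has the form $\Pi\phi=\sum_i\psi_i\int\psi_i\phi w_k\,dt$, with at most two functions $\psi_i$, each bounded on $[0,1]$. So it is defined for all $\phi\in L_1(w_k)$, and
\[
\sup_{[0,1]}|\Pi\phi|\le B\int|\phi|\,p_k\,dt,
\qquad B=\overline w\sum_i\sup_{[0,1]}\psi_i^2.
\]
Fix values of $T,U,V$ as in (\ref{pyth}) and let $\phi(t)=Tu_{jk}(t)+U+Vt$. Then $Tu_{jk}=\phi-\Pi\phi$, so that
\[
|T|\,\|u_{jk}\|_{L_q(P_{X_k})}\le(1+B)\|\phi\|_{L_q(P_{X_k})}.
\]
Taking the $L_q$ norm over $(T,U,V)$ gives (\ref{pyth}) in $L_q$, with $1+B$ in place of $A$. The rest of the proof of Theorem~\ref{main} is unchanged, except that $\sqrt2\,\sigma_j$ becomes $\|\xi_j-\xi_j'\|_q$, which is positive for nonconstant $X_j$, and the change of measure reads $\|h(\xi)\|_q\le M^{1/q}\|h(\bX)\|_q$.\qed

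\end{document}
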